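# Certifying Feature Agglomeration via Weight Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature agglomeration speeds up extreme classifiers by replacing each cluster of features with its sum. Jalan and Kar [2019] proved that every linear model has a counterpart over the summed features whose losses differ from its own by an amount controlled by the clustering error. We prove their theorem, with the same constant and quantifiers, from one identity and one chain of three inequalities. The counterpart is obtained by averaging the weights in each cluster. Since this rule does not look at the data, the same model also comes with a guarantee on test points. The companion theorem on label clustering follows as a special case, and a two-point example shows that the bound cannot be improved for general partitions.

## 1 Introduction

Extreme classifiers choose among millions of labels, and often do so by training many linear models over millions of sparse features. The DEFRAG method of Jalan and Kar [2019] lowers this cost by clustering the features and adding up those that share a cluster. Its main theorem says that a good clustering loses little, whichever linear model and Lipschitz loss we have in mind.

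The original proof, which is the only one we know of, has three stages.

1) **Minimization**: a least squares problem is solved in each cluster to find a common weight. Its optimal value is written as a ratio of quadratic forms, expanded, and then bounded.

2) **Expansion**: the squared error in the scores is expanded over all pairs of clusters. The cross terms are bounded and the result is reassembled into a square.

3) **Conversion**: the residual in each cluster is related to the clustering error by way of the spectral and Frobenius norms of a matrix.

We show that all three stages can be dispensed with.

**Our Contributions.**

1) We prove the theorem at full strength using only the triangle and Cauchy–Schwarz inequalities. The entire argument consists of the two short proofs that open Appendix A.

2) We obtain an agglomerated model that depends only on the original weights and the partition. This extends the guarantee to points that played no part in the clustering.

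3) We deduce the guarantee for the label-aware variant DEFRAG-XY, which originally had a separate proof, and we show that the main bound is tight.

## 2 Problem Formulation and Notation

We are given points $\mathbf x^1,\dots,\mathbf x^n\in\mathbb R^d$ with label vectors $\mathbf y^1,\dots,\mathbf y^n\in\{0,1\}^N$. A loss $\ell$ is *$L$-Lipschitz* if $|\ell(s;\mathbf y)-\ell(t;\mathbf y)|\le L|s-t|$ for all $s,t\in\mathbb R$ and all $\mathbf y$.

**Notation.** Throughout, $\mathcal F=\{F_1,\dots,F_K\}$ is a partition of $[d]$ into non-empty clusters of sizes $d_k=|F_k|$. We write $\mathbf 1$ for an all-ones vector and $\mathbf w_{F_k}$ for the restriction of $\mathbf w\in\mathbb R^d$ to $F_k$. The component of $\mathbf w_{F_k}$ orthogonal to $\mathbf 1$ is denoted $\mathbf w_{F_k}^\perp$. It is obtained by subtracting the mean of $\mathbf w_{F_k}$ from each of its entries.

**Feature Agglomeration.** The agglomerate of a point $\mathbf x\in\mathbb R^d$ is the vector $\tilde{\mathbf x}\in\mathbb R^K$ with entries $\tilde x_k=\sum_{j\in F_k}x_j$.

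**Clustering Error.** DEFRAG-X finds $\mathcal F$ by clustering the vectors $\mathbf p^j=(x^1_j,\dots,x^n_j)\in\mathbb R^n$, one for each feature $j$. If cluster $k$ has center $\boldsymbol\mu^k\in\mathbb R^n$, its Euclidean clustering error is

$$
\mathrm{err}_k=\Big(\sum_{j\in F_k}\|\mathbf p^j-\boldsymbol\mu^k\|_2^2\Big)^{1/2}.
$$

Jalan and Kar take $\boldsymbol\mu^k$ to be the centroid. Our upper bounds allow any centers and any partition.

## 3 Related Works

We record here where the ingredients of the proof have appeared before.

**The DEFRAG Analysis.** The theorem and its label clustering companion are due to Jalan and Kar [2019, §5 and Appendix B], which is the closest earlier work. The cancellation we rely on, that weights summing to zero annihilate the cluster center, is the last step in the proof of their lemma. Our observation is that starting from this step makes the rest of that lemma unnecessary.

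**Covariance Inequalities.** Centering both factors in a sum of products and then applying Cauchy–Schwarz is the classical way to bound a covariance. It underlies inequalities of Grüss type, for which Dragomir [2000] gives a version for sequences of vectors. We claim no novelty for this device.

**Clustering as Projection.** Averaging within clusters is an orthogonal projection, and the squared norm of its residual is the $k$-means cost [Boutsidis et al., 2010; Cohen et al., 2014]. Hoyos-Idrobo et al. [2016] use this view to study how feature grouping distorts norms. Lemma 1 below is an inner product counterpart of their norm decomposition.

**Regression on Averaged Features.** Bühlmann et al. [2012, Proposition 4.3] compute regression coefficients on cluster averages under a Gaussian design. For uncorrelated blocks of standardized, equicorrelated features, their formula is our averaging rule up to scaling. Bonetti et al. [2023] study the bias and variance of such models. We make no distributional assumptions.

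## 4 Cluster-wise Weight Averaging

Given a model $\mathbf w\in\mathbb R^d$, define the *averaged model* $\bar{\mathbf w}\in\mathbb R^K$ and the *deviations* $u_j$ by

$$
\bar w_k=\frac1{d_k}\sum_{j\in F_k}w_j,\qquad u_j=w_j-\bar w_k\quad(j\in F_k).
$$

The deviations in cluster $k$ sum to zero, and they are precisely the entries of $\mathbf w_{F_k}^\perp$.

**No minimization needed.** The original proof gives cluster $k$ the weight $c$ that minimizes $f(c)=\|\sum_{j\in F_k}(w_j-c)\mathbf p^j\|_2^2$. After computing the minimum, it discards a term and arrives at the upper bound $\|\sum_{j\in F_k}u_j\mathbf p^j\|_2^2$. This bound is just $f(\bar w_k)$. The minimizer may fit a given cluster better than the mean does, but the theorem never uses that advantage.

**Time Complexity.** Given $\mathcal F$, the map $\mathbf w\mapsto\bar{\mathbf w}$ is linear, takes $O(d)$ time, and needs no access to the data.

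## 5 Performance Guarantees

We begin with an exact expression for the change in score caused by averaging. Proofs are in Appendix A.

**Lemma 1.** *For all $\mathbf w,\mathbf x\in\mathbb R^d$ and all real numbers $m_1,\dots,m_K$,*

$$
\mathbf w^\top\mathbf x-\bar{\mathbf w}^\top\tilde{\mathbf x}=\sum_{k=1}^K\sum_{j\in F_k}u_j\,(x_j-m_k).
$$

Reading off the numbers $m_k$ from the cluster centers leads to the main theorem of Jalan and Kar, with an explicit model.

**Theorem 2.** *Let $\mathcal F$ be any partition of the features, such as the one returned by DEFRAG-X, with clustering errors $\mathrm{err}_1,\dots,\mathrm{err}_K$. For every $\mathbf w\in\mathbb R^d$, the model $\tilde{\mathbf w}=\bar{\mathbf w}$ satisfies*

$$
\sqrt{\sum_{i\in S}\Big(\ell(\mathbf w^\top\mathbf x^i;\mathbf y^i)-\ell(\tilde{\mathbf w}^\top\tilde{\mathbf x}^i;\mathbf y^i)\Big)^2}\;\le\;L\sum_{k=1}^K\|\mathbf w_{F_k}^\perp\|_2\cdot\mathrm{err}_k \tag{1}
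$$

*for every $L$-Lipschitz loss $\ell$ and every $S\subseteq[n]$.*

In particular, the left side is at most $Lw_0\sum_k\mathrm{err}_k$, where $w_0=\max_k\|\mathbf w_{F_k}^\perp\|_2$. (The original definition of $w_0$ squares this norm, which appears to be a misprint.) We add three remarks.

**Subsets and Test Points.** Since $\bar{\mathbf w}$ does not change with the data, we may keep $\mathcal F$ fixed and apply Theorem 2 to any other collection of points, with the errors measured on that collection. This covers test sets. It also lets us sharpen (1) by computing $\mathrm{err}_k$ from the coordinates in $S$ alone.

**Label Clustering.** Applying Theorem 2 to label representations in place of data points gives the guarantee for DEFRAG-XY (Appendix A.1).

**Tightness.** For general partitions, no smaller function of $L$, $\mathbf w$, $\mathcal F$ and the errors can replace the right side of (1). This remains so even if the features are non-negative and $\tilde{\mathbf w}$ may depend on the data (Appendix A.2).

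## References

[Bonetti et al., 2023] P. Bonetti, A. M. Metelli and M. Restelli. Interpretable linear dimensionality reduction based on bias-variance analysis. arXiv:2303.14734.

[Boutsidis et al., 2010] C. Boutsidis, A. Zouzias and P. Drineas. Random projections for $k$-means clustering. arXiv:1011.4632.

[Bühlmann et al., 2012] P. Bühlmann, P. Rütimann, S. van de Geer and C.-H. Zhang. Correlated variables in regression: clustering and sparse estimation. arXiv:1209.5908.

[Cohen et al., 2014] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. arXiv:1410.6801.

[Dragomir, 2000] S. S. Dragomir. A Grüss type inequality for sequences of vectors in inner product spaces and applications. *Journal of Inequalities in Pure and Applied Mathematics*, 1(2), Article 12.

[Hoyos-Idrobo et al., 2016] A. Hoyos-Idrobo, G. Varoquaux, J. Kahn and B. Thirion. Recursive nearest agglomeration (ReNA): fast clustering for approximation of structured signals. arXiv:1609.04608.

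[Jalan and Kar, 2019] A. Jalan and P. Kar. Accelerating extreme classification via adaptive feature agglomeration. *Proceedings of IJCAI*, pages 2600–2606. Full version: arXiv:1905.11769.

## A Proofs from §5

Recall that $u_j=w_j-\bar w_k$ for $j\in F_k$, where $\bar w_k$ is the mean weight in $F_k$.

**Proof of Lemma 1.** Since $\tilde x_k=\sum_{j\in F_k}x_j$, we have $\mathbf w^\top\mathbf x-\bar{\mathbf w}^\top\tilde{\mathbf x}=\sum_k\sum_{j\in F_k}u_jx_j$. Since $\sum_{j\in F_k}u_j=0$, replacing $x_j$ by $x_j-m_k$ leaves each inner sum unchanged. ∎

**Proof of Theorem 2.** By Lemma 1 with $\mathbf x=\mathbf x^i$ and $m_k=\mu^k_i$, the score difference $\mathbf w^\top\mathbf x^i-\bar{\mathbf w}^\top\tilde{\mathbf x}^i$ is the $i$-th coordinate of the vector

$$
\mathbf g=\sum_{k=1}^K\sum_{j\in F_k}u_j\,(\mathbf p^j-\boldsymbol\mu^k)\in\mathbb R^n .
$$

Therefore

$$
\text{left side of (1)}\;\le\;L\|\mathbf g\|_2\;\le\;L\sum_{k=1}^K\sum_{j\in F_k}|u_j|\,\|\mathbf p^j-\boldsymbol\mu^k\|_2\;\le\;L\sum_{k=1}^K\|\mathbf w_{F_k}^\perp\|_2\cdot\mathrm{err}_k .
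$$

The first step uses the Lipschitz property and $S\subseteq[n]$, the second is the triangle inequality, and the third is Cauchy–Schwarz applied to each inner sum. ∎

This completes the proof of the main theorem. The two subsections below are supplements to it.

### A.1 Performance Guarantees for DEFRAG-XY

DEFRAG-XY clusters the vectors $\mathbf q^j=\sum_i x^i_j\mathbf y^i\in\mathbb R^N$ in place of the $\mathbf p^j$. Label $l$ is represented by $\mathbf z^l=\sum_i y^i_l\mathbf x^i$, whose agglomerate is $\tilde{\mathbf z}^l=\sum_i y^i_l\tilde{\mathbf x}^i$ by linearity. A split of the labels with centers $\mathbf c^+,\mathbf c^-$ is decided by the scores $(\mathbf c^+-\mathbf c^-)^\top\mathbf z^l$.

**Corollary 3.** *Let $\mathrm{err}_k$ be the clustering errors of the vectors $\mathbf q^j$ under $\mathcal F$. For all $\mathbf c^+,\mathbf c^-\in\mathbb R^d$ and all $T\subseteq[N]$, the cluster-wise averages $\bar{\mathbf c}^+,\bar{\mathbf c}^-\in\mathbb R^K$ satisfy*

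$$
\sqrt{\sum_{l\in T}\Big((\mathbf c^+-\mathbf c^-)^\top\mathbf z^l-(\bar{\mathbf c}^+-\bar{\mathbf c}^-)^\top\tilde{\mathbf z}^l\Big)^2}\;\le\;\sum_{k=1}^K\|\mathbf c^+_{F_k}-\mathbf c^-_{F_k}\|_2\cdot\mathrm{err}_k .
$$

**Proof.** We have $\mathbf q^j=(z^1_j,\dots,z^N_j)$, so the $\mathbf q^j$ play the role of the $\mathbf p^j$ for the points $\mathbf z^1,\dots,\mathbf z^N$. Apply Theorem 2 to these points with $\ell(t;\cdot)=t$ and $\mathbf w=\mathbf c^+-\mathbf c^-$. It remains to note that $\bar{\mathbf w}=\bar{\mathbf c}^+-\bar{\mathbf c}^-$ and $\|\mathbf w_{F_k}^\perp\|_2\le\|\mathbf w_{F_k}\|_2$. ∎

### A.2 Tightness of the Guarantee

In the next result the partition is prescribed. We do not claim that DEFRAG would return it on the data constructed.

**Proposition 4.** *Fix $\mathcal F$, $\mathbf w\in\mathbb R^d$ and $e_1,\dots,e_K\ge0$, with $e_k=0$ whenever $d_k=1$. There are two non-negative points whose clustering errors about the centroids are $\mathrm{err}_k=e_k$ and which have the following property. For $\ell(t;\cdot)=Lt$, $S=\{1,2\}$ and every $\tilde{\mathbf w}\in\mathbb R^K$, the left side of (1) is at least its right side.*

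**Proof.** Choose $\mathbf a\in\mathbb R^d$ so that each $\mathbf a_{F_k}$ has sum zero and norm $e_k$, and is a non-negative multiple of $\mathbf w_{F_k}^\perp$ whenever the latter is non-zero. Then $\mathbf w^\top\mathbf a=B$, where $B=\sum_k\|\mathbf w_{F_k}^\perp\|_2\,e_k$. With $M=\max_j|a_j|$, take the non-negative points

$$
\mathbf x^1=M\mathbf 1+\mathbf a/\sqrt2,\qquad \mathbf x^2=M\mathbf 1-\mathbf a/\sqrt2 .
$$

Every centroid is $(M,M)$, and $\mathbf p^j$ lies at distance $|a_j|$ from it. Hence $\mathrm{err}_k=e_k$.

The two points have the same agglomerate. For any $\tilde{\mathbf w}$, the score differences $g_i=\mathbf w^\top\mathbf x^i-\tilde{\mathbf w}^\top\tilde{\mathbf x}^i$ therefore satisfy $g_1-g_2=\sqrt2\,B$. The left side of (1) is then

$$
L\sqrt{g_1^2+g_2^2}\;\ge\;L\,|g_1-g_2|/\sqrt2\;=\;LB,
$$

as claimed. ∎
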